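# Rare-Event Estimation without Importance Sampling for Event Timing Models on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample mean needs about $1/y$ Monte Carlo trials to estimate a probability $y$. This paper shows that for the tail of the event count in a system of $n$ interacting components, $n^{\gamma}\log(1/y)$ plain trials suffice, for any fixed $\gamma>0$. The components have stochastic intensities driven by independent unobserved factors, and they interact with bounded strength on a network of bounded degree. Their stand-alone event probabilities are bounded away from 0 and 1. The result holds at any interaction strength when $y\ge e^{-c_0n}$, where $c_0>0$ depends on $\gamma$ and on these bounds. Under weak interaction it holds for all thresholds up to $\mu n$, for any fixed $\mu<1$. The estimator uses the network and the outcomes of the trials, and no change of measure. If the network is unknown, $n^{\gamma}\log^2(1/y)$ trials suffice. Both bounds are optimal up to the factor $n^\gamma$. Without a restriction on the threshold or the interaction, exponentially many trials can be necessary.

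## 1 Introduction

Let $C$ count the defaults, claims or failures that occur by a fixed horizon in a system of $n$ components. Risk and reliability studies need the probability $y=\mathbb P(C\ge k)$, often at thresholds where it is exponentially small in $n$. The usual Monte Carlo average reaches relative error $\epsilon$ only after about $1/(\epsilon^2y)$ trials. The accepted remedy is importance sampling (IS), which simulates a modified model in which the event is common. The modification must be tailored to the model. The classical choice, exponential twisting, calls for a transform that is seldom available.

Giesecke & Shkolnik (2011) sought a scheme that needs no transform and is provably efficient for general intensity dynamics. They shift the total intensity by a constant. They prove asymptotic optimality when a certain functional of the intensity concentrates at a superexponential speed. Such a hypothesis cannot simply be dropped. Proposition 3.1 below shows that every twist of the intensities can have exponentially large relative variance, even for independent components.

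This paper shows that on a sparse network the change of measure can be dispensed with. We simulate the original model and record which components fail. For any fixed $\gamma>0$ and large $n$, an explicit estimator attains relative error $\epsilon\ge 1/n$ from

$$n^{\gamma}\,\epsilon^{-2}\log(2/y)$$

trials. No estimator can do with fewer than a constant times $\epsilon^{-2}\log(2/y)$ in the worst case. Thus, up to the factor $n^\gamma$, the statistical price of a rare event is $\log(1/y)$ rather than $1/y$. An exponentially small probability is recovered from $n^{1+\gamma}$ trials, although with overwhelming probability the event occurs in none of them.

We assume bounded degree, bounded interaction, independent factors, and stand-alone event probabilities bounded away from 0 and 1. No parametric form, smoothness, monotonicity or Markov property is required. At arbitrary interaction strength the result covers $y\ge e^{-c_0n}$, for a small constant $c_0$. Under weak interaction it covers every threshold between the mean and a fixed fraction of $n$.

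The reason is that a large count is assembled from many local patterns, none of which is very rare. We write the cumulant generating function (CGF) of $C$ as a sum of terms indexed by groups of components. Each term depends only on the joint law of its group. We prove that the terms decay at an arbitrarily large exponential rate in the size of the smallest tree spanning the group. Groups of size a small multiple of $\log n$ therefore suffice, and plain trials observe their patterns directly. The estimation errors of distant groups are nearly uncorrelated, so they add in quadrature.

Three further results complete the picture.

- If the network is unknown, the optimal number of trials is $\epsilon^{-2}\log^2(2/y)$, again up to $n^\gamma$.
- At any strength, polynomially many trials suffice up to the first phase transition of the twisted law, under an aperiodicity condition.
- For some networks of bounded degree and some thresholds, exponentially many trials are necessary. A restriction of the above kind is therefore unavoidable.

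The theorems are asymptotic, the constants in the proofs are poor, and we report no numerical experiments. All-to-all contagion and factors common to all components, which appear in the numerical example of Giesecke & Shkolnik (2011), are not covered.

Section 2 sets up the model and Section 3 examines intensity twisting. Section 4 develops the local expansion and Section 5 gives the algorithm. Sections 6 and 7 contain the upper and lower bounds, and Section 8 concludes. The Appendix has the proofs.

### 1.1 Related literature

Rare-event methods for event timing models alter the dynamics or resample the paths. Bassamboo & Jain (2006) treat doubly-stochastic models, and Carmona & Crépey (2010) treat Markov chains. Deng, Giesecke & Lai (2012) resample a mimicking chain. Djehiche, Hult & Nyquist (2016) build twists from subsolutions of a Hamilton–Jacobi equation and obtain optimality for effectively one-dimensional models. Spiliopoulos & Sowers (2015) establish large deviations for mean-field pools. Barthel, Sun & Peng (2026) propose a path sampler for rare dynamics on networks. The standard efficiency guarantee in this literature is asymptotic optimality, which bounds the number of trials by $e^{o(n)}$ and uses access to the dynamics. We use neither the intensities nor any control over the simulator.

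Estimating large deviations from unmodified data has been studied in physics. Rohwer, Angeletti & Touchette (2015) show that the empirical CGF is reliable only over the range that the sample visits. Deger, Brange & Flindt (2020) go beyond that range using high cumulants and an ansatz for the free energy. For independent components, our estimate of the transform is a product-form estimator in the sense of Kuntz, Crucinio & Johansen (2022).

Several of our tools are borrowed. Möbius inversion over subsystems underlies the cluster variation method (Kikuchi 1951) and numerical linked-cluster expansions (Rigol, Bryant & Singh 2006). Cocco & Monasson (2011) select clusters by thresholding. Barvinok (2016), Patel & Regts (2017) and Helmuth, Perkins & Regts (2020) turn zero-free regions and cluster expansions into algorithms for explicitly given partition functions. Jain, Perkins, Sah & Sawhney (2022) add the Fourier inversion that we adapt in Section 5. We also use the graphical construction of Harris (1972), a counting device of Beck (1991), and the conditioning argument of Dobrushin & Tirozzi (1977). The contribution here is the decay estimate at arbitrary interaction strength, its use on plain simulation output, and the nearly matching bounds on the number of trials.

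## 2 Event timing on a network

We measure time so that the horizon is 1. The components, also called names, are the vertices $[n]=\{1,\dots,n\}$ of a graph. Write $\partial i$ for the set consisting of $i$ and its neighbors. Name $i$ has an event time $\tau^i$, an indicator process $N^i_t=\mathbb 1(\tau^i\le t)$, and a factor $X^i$. The factors are arbitrary independent random elements, for instance paths of diffusions. The intensity of $N^i$ is

$$p^i(t)=(1-N^i_{t-})\Big\{b^i(t,X^i)+h^i\big(t,(X^j,N^j_{[0,t)})_{j\in\partial i}\big)\Big\},\tag{1}$$

where $b^i$ and $h^i$ are nonnegative measurable functions. The stand-alone event probability is

$$q_i=1-\mathbb E\exp\Big(-\int_0^1b^i(t,X^i)\,dt\Big).$$

**Assumption 2.1.** *There are constants $\Delta\ge2$, $L>0$ and $\eta\in(0,1/2]$ such that all degrees are at most $\Delta$, and $h^i\le L$ and $\eta\le q_i\le1-\eta$ for all $i$.*

This assumption is in force throughout. We construct the model by thinning. Take independent standard exponentials $E^i$ and unit-rate Poisson processes $\Pi^i$ on $[0,1]\times[0,L]$. Let $\sigma^i$ be the time at which $\int_0^tb^i$ reaches $E^i$. Then $\tau^i$ is the smaller of $\sigma^i$ and the first $t$ for which some $(t,u)\in\Pi^i$ has $u\le h^i(t,\cdot)$. We say that $i$ *rings* at the times of $\Pi^i$, and call $(X^i,E^i,\Pi^i)$ its *seed*.

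**Remark 2.2.** The baseline $b^i$ may be unbounded, and $h^i$ may depend on the hidden factors of the neighbors. The class also contains the network version of the Feller model used by Giesecke & Shkolnik (2011), in which the intensity follows

$$d\nu^i=\kappa_i(\bar\nu_i-\nu^i)\,dt+\varsigma_i\sqrt{\nu^i}\,dW^i+\sum_{j\in\partial i}\delta_{ij}\,dN^j .$$

Integrate out the independent Brownian motions by the affine transform formula (Duffie, Pan & Singleton 2000). The event times then have the law given by (1), with deterministic $b^i$ and $h^i=\sum_j\delta_{ij}\dot\alpha_i(t-\tau^j)N^j_{t-}$. Here $\dot\alpha_i=1-\kappa_i\alpha_i-\varsigma_i^2\alpha_i^2/2$ and $\alpha_i(0)=0$. Since $0\le\dot\alpha_i\le1$, we may take $L=\max_i\sum_j\delta_{ij}$.

Let $C=\sum_iN^i_1$. For an integer $k\ge\mathbb EC$, set

$$\xi=\{C\ge k\},\qquad y=\mathbb P(\xi),\qquad I=\log(2/y).$$

A *plain trial* is an independent copy of $(N^1_1,\dots,N^n_1)$ under $\mathbb P$. For $\epsilon\le 1/2$, an estimator $\hat y$ is *$\epsilon$-accurate* if $|\hat y-y|\le\epsilon y$ with probability at least $3/4$.

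## 3 Conventional intensity twisting

An IS estimator has the form $Y=\mathbb 1(\xi)\,d\mathbb P/d\mathbb Q$. If $\mathbb Q$ is obtained by twisting the intensities, then the law of the factors does not change. This is so even for twists that are adaptive and specific to each name, and it is a serious limitation.

**Proposition 3.1.** *Let the names be independent. Let $X^i$ be a fair sign, and give name $i$ the constant intensity for which $\mathbb P(N^i_1=1\mid X^i)=1/2+X^i/4$. Let $k=\lceil\mu n\rceil$ with $\mu\in(1/2,1)$. There is $c>0$ such that, for large $n$, every importance measure that preserves the law of the factors satisfies $\mathbb E_{\mathbb Q}Y^2\ge e^{cn}y^2$.*

An efficient change of measure must therefore reach into the factors, whose dynamics differ from one model to the next. We take another route.

## 4 A local expansion of the transform

For $B\subset[n]$ and complex $\theta$, let

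$$N_B=\sum_{i\in B}N^i_1,\qquad G_B(\theta)=\mathbb Ee^{\theta N_B},\qquad f_B=\log G_B,$$

with the branch for which $f_B(0)=0$. Write $G=G_{[n]}$, and let $\Lambda=f_{[n]}$ be the CGF of $C$. Möbius inversion gives

$$\Lambda=\sum_{B\ne\emptyset}\psi_B,\qquad\text{where}\quad\psi_B=\sum_{B'\subset B}(-1)^{|B\setminus B'|}f_{B'}.\tag{2}$$

Let $\operatorname{st}(B)$ be the size of the smallest connected set of names containing $B$. If there is no such set, then $\psi_B=0$ by independence and we omit $B$. Put $\phi_i(\theta)=1-q_i+q_ie^\theta$.

**Proposition 4.1.** *Let $\lambda>0$. There are $r_0=r_0(\lambda,\Delta,L)\in(0,1]$ and $L_0=L_0(\lambda,\Delta,\eta)>0$ such that the conclusion below holds in each of two cases:*

*(a) $L$ is arbitrary, $D=\{|\theta|<r_0\}$ and $g_i=1$;*

*(b) $L\le L_0$, $D=\{|\operatorname{Im}\theta|<\pi/2\}$ and $g_i=\phi_i$.*

*No $G_B$ vanishes on $D$. For all $\theta\in D$, all sets $B$ and all names $v$,*

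$$\Big|f_B-\sum_{i\in B}\log g_i\Big|\le|B|,\qquad\sum_{B\ni v,\ |B|\ge2}|\psi_B|\,e^{\lambda\operatorname{st}(B)}\le1.\tag{3}$$

It is essential that $\lambda$ can be arbitrarily large, even at strong interaction. Groups of span $\ell$ cost a factor $e^{O(\ell)}$ to enumerate and to estimate, and (3) lets us stop at $\ell=O(\lambda^{-1}\log n)$.

To pass from the CGF to the tail, we need the aperiodicity condition

$$|G(\theta+\mathrm it)|\le G(\theta)\,e^{-cnt^2},\qquad0\le\theta\le\Theta,\quad|t|\le\pi.\tag{4}$$

**Proposition 4.2.** *Condition (4) holds with $c=c(\Delta,L,\eta,\Theta)>0$ in each of two cases:*

*(a) $\Theta\le\Theta_0:=e^{-(\Delta+1)L}/(4\Delta^3)$;*

*(b) $L\le\frac12(\eta/e)^{\Delta+1}$ and $\Theta$ is arbitrary.*

## 5 The algorithm

The algorithm has two parameters, an integer $\ell=O(\log n)$ and a number $\Theta>0$. Let $\mathcal B$ be the family of nonempty sets with $\operatorname{st}(B)\le\ell$. We work on the rectangle

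$$\mathcal R=\{z:\ 0\le\operatorname{Re}z\le\Theta,\ |\operatorname{Im}z|\le2\pi n^{-1/2}\log n\}.$$

**(1)** Run $M$ plain trials. For $B\in\mathcal B$, let $\hat G_B(z)$ be the sample mean of $e^{zN_B}$.

**(2)** Put $\hat f_B=\log\hat G_B$, form $\hat\psi_B$ as in (2), and set $\hat\Lambda=\sum_{B\in\mathcal B}\hat\psi_B$.

**(3)** Let $\hat\theta$ minimize $\hat\Lambda(\theta)-k\theta$ over the grid $\{j/\sqrt n:\ 1\le j\le\Theta\sqrt n\}$.

**(4)** With $z_l=\hat\theta+2\pi\mathrm il/(n+1)$, return the real part, clipped to $[0,1]$, of

$$\hat y=\frac1{n+1}\sum_{|l|\le\sqrt n\log n}e^{\hat\Lambda(z_l)}\sum_{j=k}^ne^{-jz_l}.\tag{5}$$

For large $n$, each $\hat G_B$ has positive real part on $\mathcal R$, and Step (2) uses the principal logarithm. The next lemma says how accurate $\hat\Lambda$ has to be.

**Lemma 5.1.** *Suppose $\Lambda$ is analytic, with $|\Lambda|\le K_0n$, within distance $r$ of $[0,\Theta]$. Suppose (4) holds and $\Lambda'(0)\le k\le\Lambda'(\Theta)$. Let $1/n\le\epsilon\le1/2$, and let $\hat\Lambda$ be any function on $\mathcal R$, real on the real axis, with*

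$$|\hat\Lambda(z)-\Lambda(z)|\le\frac{\epsilon}{\log^4n}\Big(1+\frac{n|z|^2}{I}\Big).\tag{6}$$

*Then Steps (3) and (4) give $|\hat y-y|\le\epsilon y$ for all $n\ge n_0(K_0,r,\Theta,c)$.*

## 6 Efficiency

The main result is the following.

**Theorem 6.1.** *Fix $\gamma,\mu\in(0,1)$. There are positive constants $c_0=c_0(\gamma,\Delta,L,\eta)$ and $L_1=L_1(\gamma,\Delta,\eta)$ with the following property. Consider either of two regimes:*

*(a) $L$ is arbitrary, $k\ge\mathbb EC$ and $y\ge e^{-c_0n}$;*

*(b) $L\le L_1$ and $\mathbb EC\le k\le\mu n$.*

*In each regime, $\ell$ and $\Theta$ can be chosen from $(n,\gamma,\mu,\Delta,L,\eta)$ alone so that, for $n\ge n_0(\gamma,\mu,\Delta,L,\eta)$ and $1/n\le\epsilon\le1/2$, the estimator (5) is $\epsilon$-accurate whenever*

$$M\ge n^{\gamma}\epsilon^{-2}\log(2/y).$$

*It is computed from the trials in $O(n^{1+\gamma}(M+\sqrt n))$ arithmetic operations.*

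**Remark 6.2.** The median of $\lceil16\log(1/(\epsilon y))\rceil$ independent copies fails with probability at most $\epsilon^2y^2$, by Hoeffding's inequality. Its relative mean squared error is then at most $2\epsilon^2$. So the second-moment criterion customary in IS is also met, with polynomially many trials.

The network itself need not be known. Compute $\hat\psi_B$ for all sets of size at most $\ell$, and replace $\hat\Lambda$ by

$$\tilde\Lambda(z)=\sum_i\hat f_{\{i\}}(z)+\sum_{2\le|B|\le\ell}\hat\psi_B(z)\,\mathbb 1\big(|\hat\psi_B(z)|>2T(z)\big),\qquad T(z)=\frac{n^{\gamma/10}|z|^2}{\sqrt M}.\tag{7}$$

**Theorem 6.3.** *In the setting of Theorem 6.1, the estimator based on (7) is $\epsilon$-accurate whenever $M\ge n^\gamma\epsilon^{-2}\log^2(2/y)$.*

This version examines $n^{O(\log n)}$ sets, so its running time is quasi-polynomial.

Regime (a) is confined to a small exponential rate. At polynomial cost one can continue until zeros of $G$ approach the real axis, which is the Lee–Yang notion of a phase transition.

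**Theorem 6.4.** *Let $L$ be arbitrary and the network known. Suppose $G$ has no zero within distance $r$ of $[0,\Theta]$, and (4) holds. There is $K=K(\Delta,L,\eta,\Theta,r,c)$ such that, for large $n$ and $\mathbb EC\le k\le\Lambda'(\Theta)$, a $(1/n)$-accurate estimator can be computed from $n^K$ plain trials in $n^K$ operations.*

## 7 Lower bounds

Let $\bar y$ be the probability that a Binomial$(n,1/2)$ variable is at least $k$, where $k\le n$.

**Theorem 7.1.** *Let $\eta\le1/3$, $L>0$ and $\epsilon\le1/2$, and let $n$ be large. Suppose an estimator based on $M$ plain trials is $\epsilon$-accurate for every model that satisfies Assumption 2.1 and has $\mathbb EC\le k$ and $y\ge\bar y$.*

*(i) If $k\ge n/2+2\sqrt n$, then $M\ge c\,\epsilon^{-2}\log(2/\bar y)$, even if the network is known to have no edges.*

*(ii) If the network is unknown, $n$ is even and $k\ge n/2+2n^{3/4}$, then $M\ge c\,\epsilon^{-2}\log^2(2/\bar y)$.*

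*(iii) For every $\mu\in(1/2,1)$ there are $\Delta$ and $c'>0$, depending on $\mu$ and $L$, such that $M\ge e^{c'n}$ for $k=\lceil\mu n\rceil$ and infinitely many $n$, even if the network is known.*

*In (i) and (ii), $c>0$ is an absolute constant.*

Parts (i) and (ii) match Theorems 6.1 and 6.3 up to the factor $n^\gamma$, in both regimes. Not knowing the network squares the logarithm. Part (iii) shows that the restriction on $y$ in regime (a), the restriction on $L$ in regime (b), and the degree bound cannot be removed.

## 8 Conclusion

For event timing models on networks of bounded degree, plain simulation output determines exponentially small tail probabilities in the two regimes of Theorem 6.1. The number of trials is governed by the logarithm of the probability, and the analyst needs no access to the intensities or the factors. We leave open whether the nearly linear bound persists up to the first phase transition, and whether an unknown network can be handled in polynomial time.

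## A Proofs

Below, $K$ and $c$ are positive constants that may change from line to line and depend only on the fixed parameters of each statement. Distances are graph distances, and a ball of radius $j$ has at most $\Delta^{j+1}$ names. In a graph with degrees at most $V$, at most $V^{2(m-1)}$ connected sets of size $m$ contain a given vertex. This follows by walking around a spanning tree.

A *chain* of length $m$ from $v$ is a path of distinct names $v=v_1,\dots,v_m$ that ring at times $t_1>\dots>t_m$. By a first moment bound, such a chain exists with probability at most

$$\beta_m=(\Delta L)^m/m!\,.$$

Let $R_i$ consist of $i$, the names on chains from $i$, and their neighbors. The history of a name depends on other names only at its rings, and only through the factors and earlier histories of its neighbors. Iterating this observation and erasing loops gives two facts.

- For every set $U$, the event $\{R_i\subset U\}$, and the value of $N^i_1$ on that event, are determined by the seeds in $U$.
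- $R_i$ lies within distance $j$ of $i$, except with probability at most $\beta_{j+1}$.

**Proof of Proposition 3.1.** Let $\bar X$ be the average of the factors and $F=\{\bar X\ge(\mu-1/2)/2\}$. Since the law of the factors is preserved, $\mathbb E_{\mathbb Q}(Y\mid X)=\mathbb P(\xi\mid X)$. By the Jensen and Cauchy–Schwarz inequalities,

$$\mathbb E_{\mathbb Q}Y^2\ge\mathbb E\big[\mathbb P(\xi\mid X)^2\big]\ge\mathbb P(\xi\cap F)^2/\mathbb P(F).$$

Given the indicators, the $X^i$ are independent with means $N^i_1-1/2$. On $\xi$ these means average to at least $\mu-1/2$. Hoeffding's inequality gives $\mathbb P(F\mid\xi)\to1$ and $\mathbb P(F)\le e^{-n(\mu-1/2)^2/8}$. □

**Proof of Proposition 4.1.**

*Step 1: a polymer representation.* Fix an integer $\rho\ge1$. Call a name *bad* if a chain of length $\rho$ starts from it. This event has probability at most $\beta_\rho$ and depends on the rings within distance $\rho-1$.

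Let $W_i=\{i\}$ if $i$ is not bad. Otherwise let $W_i$ be the connected component of $i$ in the set of bad names. Put $W(B)=\bigcup_{i\in B}W_i$. On a chain from $i$, all names except possibly the last $\rho-1$ are bad. Hence $R_i$ lies within distance $\rho$ of $W_i$. It follows that the event $\{W(B)=W\}$, and the values of $N^i_1$ for $i\in B$ on that event, are determined by the seeds within distance $\rho$ of $W$.

Call a set *$j$-connected* if it becomes connected when names at distance at most $j$ are joined. A *polymer* is a pair $\omega=(B,W)$, where $\emptyset\ne B\subset W$ and $W$ is $2\rho$-connected. The names in $B$ are its *marks*. Two polymers are *compatible* if their sets $W$ are more than $2\rho$ apart. Define

$$Y_i=e^{\theta N^i_1}/g_i-1,\qquad\zeta(\omega)=\mathbb E\Big[\prod_{i\in B}Y_i\,;\ W(B)=W\Big].$$

Expand $\prod_{i\in U}(1+Y_i)$ over subsets $B\subset U$, and split each $W(B)$ into its $2\rho$-connected components. Compatible polymers depend on disjoint sets of seeds. Therefore

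$$G_U\Big/\prod_{i\in U}g_i=\sum_{\{\omega_1,\dots,\omega_m\}}\ \prod_{l=1}^m\zeta(\omega_l),\tag{8}$$

where the sum is over families of pairwise compatible polymers with marks in $U$, including the empty family.

*Step 2: reduction to one estimate.* Write $\not\sim$ for incompatibility. We use the following theorem of Kotecký & Preiss (1986). Suppose functions $a,d\ge0$ satisfy

$$\sum_{\omega'\not\sim\omega}|\zeta(\omega')|\,e^{a(\omega')+d(\omega')}\le a(\omega)\quad\text{for all }\omega.\tag{9}$$

Then the sum in (8), taken over any set $\mathcal P$ of polymers, is nonzero. Its logarithm, on the branch that vanishes with the weights, is $\sum_{\mathcal C\subset\mathcal P}\Phi(\mathcal C)$. The function $\Phi$ does not depend on $\mathcal P$. It vanishes unless $\mathcal C$ is a *cluster*, that is, connected under $\not\sim$. Moreover,

$$\sum_{\mathcal C\not\sim\omega}|\Phi(\mathcal C)|\exp\Big(\sum_{\omega'\in\mathcal C}d(\omega')\Big)\le a(\omega),\tag{10}$$

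where $\mathcal C\not\sim\omega$ means that some member of $\mathcal C$ is incompatible with $\omega$.

For each $W$, fix a maximal subset $S=S(W)$ whose names are pairwise more than $2\rho$ apart. Every name of $W$ is within $2\rho$ of $S$. So $S$ is $6\rho$-connected, and the sets $S$ of incompatible polymers come within $6\rho$ of each other. Take

$$a(\omega)=|S|,\qquad d(\omega)=\lambda\,(6\rho|S|+2\rho|B|),\qquad V=\Delta^{6\rho+1}.$$

Suppose we can show that for every $S$,

$$\sum_{\omega:\,S(W)=S}|\zeta(\omega)|\,e^{a(\omega)+d(\omega)}\le(2V^2)^{-|S|}.\tag{11}$$

Then the left side of (9) is at most $|S|\,V\sum_{m\ge1}V^{2m-2}(2V^2)^{-m}\le|S|$, so (9) holds.

By (8) and Möbius inversion, $\psi_B$ is the sum of $\Phi(\mathcal C)$ over the clusters whose marks have union $B$, plus $\log g_i$ if $B=\{i\}$. For such a cluster, join the names of its sets $S$ by geodesics of length at most $6\rho$. Then attach each mark by a geodesic of length at most $2\rho$. This shows that $\lambda\operatorname{st}(B)\le\sum_{\omega\in\mathcal C}d(\omega)$. Applying (10) with $\omega=(\{v\},\{v\})$ now gives the second inequality in (3). Summing the same bound over $v\in B$ gives the first. It remains to prove (11).

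*Step 3: case (a).* Since $\beta_\rho$ decays faster than any exponential, we can choose $\rho$ with

$$2e^{2+6\lambda\rho}\beta_\rho\le1/(2V^2).$$

Write $\beta=\beta_\rho$, so that $\beta\le 1/V$, and put $r_0=\beta e^{-2\lambda\rho}/2$. For $|\theta|<r_0$ we have $|Y_i|\le|e^\theta-1|\le\beta e^{-2\lambda\rho}$.

If $S(W(B))=S$, then every name in $S\setminus B$ is bad. These events are independent because $S$ is separated. Also, $B$ lies within distance $2\rho$ of $S$, in a set of at most $V|S|$ names. The left side of (11) is therefore at most

$$e^{(1+6\lambda\rho)|S|}\sum_B\beta^{|B|}\beta^{|S\setminus B|}\le e^{(1+6\lambda\rho)|S|}(2\beta)^{|S|}(1+\beta)^{V|S|}\le\big(2e^{2+6\lambda\rho}\beta\big)^{|S|}.$$

This proves (11).

*Step 4: case (b).* Take $\rho=1$, so that a name is bad exactly when it rings. Since $\operatorname{Re}e^\theta>0$, we have

$$|\phi_i(\theta)|\ge\eta\max(1,|e^\theta|),\tag{12}$$

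and hence $|Y_i|\le2/\eta$.

Condition on the processes $\Pi^j$. Suppose some $i\in B$ is neither bad nor adjacent to a bad name of $W(B)$. Then $N^i_1=\mathbb 1(\sigma^i\le1)$, and $i\notin R_j$ for the other $j\in B$. So $Y_i$ has conditional mean zero and is conditionally independent of the other $Y_j$. Such configurations contribute nothing to $\zeta$.

In all remaining configurations, at least $|W|/(\Delta+1)$ names of $W$ are bad. For $L\le1$ this has probability at most $2^{|W|}L^{|W|/(\Delta+1)}$. Thus $|\zeta(B,W)|\le x^{|W|}$, where $x=4L^{1/(\Delta+1)}/\eta$.

For a given $S$ there are at most $3^{V|S|}$ polymers, each with $|B|\le V|S|$ and $|W|\ge|S|$. If $x\le1$, the left side of (11) is at most $(3^Ve^{1+6\lambda+2\lambda V}x)^{|S|}$. So (11) holds once $L$ is small enough. □

**Proof of Proposition 4.2.** Call $i$ *isolated* if no name in $\partial i$ rings, and let $J$ be the number of isolated names. Given $\Pi=(\Pi^j)_j$, the isolated names have independent Bernoulli$(q_i)$ indicators, independent of all other indicators.

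Let $\tilde q=q_ie^\theta/\phi_i(\theta)$. Then $\tilde q(1-\tilde q)\ge\eta e^{-\Theta}/2$, and

$$|\phi_i(\theta+\mathrm it)|^2/\phi_i(\theta)^2=1-2\tilde q(1-\tilde q)(1-\cos t)\le e^{-2c_1t^2},\qquad c_1=\eta e^{-\Theta}/\pi^2.$$

Let $\mathbb E_\theta$ denote expectation under the density $e^{\theta C}/G(\theta)$. Since $c_1t^2\le1$, Jensen's inequality gives

$$|G(\theta+\mathrm it)|/G(\theta)\le\mathbb E_\theta e^{-c_1t^2J}\le\big(\mathbb E_\theta e^{-J}\big)^{c_1t^2}.$$

It suffices to show that $\mathbb E_\theta e^{-J}\le e^{-cn}$.

In case (a), choose at least $n/\Delta^3$ names with disjoint sets $\partial i$. They are isolated independently, each with probability at least $e^{-(\Delta+1)L}$. Hence $\mathbb Ee^{-J}\le e^{-2\Theta_0n}$. The density is at most $e^{\Theta_0n}$, which proves the claim.

In case (b), use $\phi_i(\theta)\ge\eta e^\theta$ to obtain $\mathbb E(e^{\theta C}\mid\Pi)\le\eta^{-(n-J)}\prod_i\phi_i(\theta)$. Since $N^i_1\ge\mathbb 1(\sigma^i\le1)$, we also have $G(\theta)\ge\prod_i\phi_i(\theta)$. The number $n-J$ is at most $\Delta+1$ times the total number of rings, which is Poisson with mean $nL$. Therefore

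$$\mathbb E_\theta e^{-J}\le e^{-n}\,\mathbb E(e/\eta)^{n-J}\le\exp\big(-n+nL(e/\eta)^{\Delta+1}\big)\le e^{-n/2}.\qquad\square$$

**Proof of Lemma 5.1.** By (4) and Cauchy's estimates, $cn\le\Lambda''\le Kn$ on $[0,\Theta]$. Let $\theta^*$ solve $\Lambda'(\theta^*)=k$. Put $F(\theta)=\Lambda(\theta)-k\theta$ and $I^*=-F(\theta^*)$. Then $I^*\ge cn\theta^{*2}$, and Chernoff's bound gives

$$I\ge c\,(1+n\theta^{*2}).\tag{13}$$

Under the twist $\theta^*$, the variable $C-k$ has mean zero and variance $v=\Lambda''(\theta^*)$. Its log characteristic function is $-vt^2/2+O(n|t|^3)$ near zero, and (4) bounds its characteristic function on $[-\pi,\pi]$. Fourier inversion gives, uniformly in $j$,

$$\mathbb P_{\theta^*}(C=k+j)=(2\pi v)^{-1/2}e^{-j^2/2v}+o(n^{-1/2}).$$

Summing over $0\le j\le\min(\sqrt n,1/\theta^*)$, we obtain

$$y=e^{-I^*}\sum_{j\ge0}e^{-\theta^*j}\,\mathbb P_{\theta^*}(C=k+j)\ge\frac{c\,e^{-I^*}}{1+\theta^*\sqrt n}.\tag{14}$$

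Some grid point lies within $n^{-1/2}$ of $\theta^*$. Compare $\hat\theta$ with that point, using (6) and (13). With $x=n(\hat\theta-\theta^*)^2$, this gives

$$cx\le F(\hat\theta)+I^*\le K+Kx/\log^4n.$$

Hence $x\le K$ and $F(\hat\theta)\le K-I^*$ for large $n$. Since $\hat\theta\ge n^{-1/2}$, we have $1+\theta^*\sqrt n\le K\hat\theta\sqrt n$. By (14),

$$e^{F(\hat\theta)}\le Ky\,\hat\theta\sqrt n.$$

The count takes values in $\{0,\dots,n\}$. So (5) equals $y$ exactly if $e^{\hat\Lambda}$ is replaced by $G$ and $l$ runs over all $n+1$ residues, chosen with $|l|\le(n+1)/2$. By (4), the $l$th term of this exact sum has modulus at most

$$\frac{e^{F(\hat\theta)}\,e^{-cl^2/n}}{(n+1)(1-e^{-\hat\theta})}\le Ky\,n^{-1/2}e^{-cl^2/n}.$$

These bounds sum to at most $Ky$, and those omitted from (5) sum to at most $Kye^{-c\log^2n}$. At the retained nodes, $n|z_l|^2\le KI\log^2n$, so $|\hat\Lambda-\Lambda|\le K\epsilon/\log^2n$. The relative error is thus at most $K\epsilon/\log^2n+Ke^{-c\log^2n}$, which is less than $\epsilon$ for large $n$. Taking the real part and clipping do not increase it. □

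**Proof of Theorem 6.1.**

*Step 1: parameters.* Put

$$A=15\Delta^2/\eta,\qquad\lambda=300\gamma^{-1}\log A,\qquad\ell=\lceil3\lambda^{-1}\log n\rceil,\qquad H=A^\ell.$$

Then $H\le An^{\gamma/100}$. Each name belongs to at most $(2\Delta^2)^\ell\le H$ members of $\mathcal B$. Apply Proposition 4.1 with this $\lambda$.

In regime (a), take $r=r_0/2$ and $\Theta=\min(r,\Theta_0)$. Condition (4) holds by Proposition 4.2, and it implies $\Lambda''\ge2cn$ on $[0,\Theta]$. If $k>\Lambda'(\Theta)$, then

$$y\le\exp\big(\Lambda(\Theta)-\Theta\Lambda'(\Theta)\big)\le e^{-cn\Theta^2}.$$

So the choice $c_0=c\Theta^2/2$ ensures that $k\le\Lambda'(\Theta)$.

In regime (b), take $L_1=\min\{L_0,\frac12(\eta/e)^{\Delta+1}\}$, $r=1$ and $\Theta=\log(1/\eta)/(1-\mu)$. By convexity,

$$\Lambda'(\Theta)\ge\Lambda(\Theta)/\Theta\ge n(\Theta+\log\eta)/\Theta=\mu n.$$

In both regimes the open $r$-neighborhood $\mathcal N$ of $[0,\Theta]$ lies in $D$, and (3) gives $|\Lambda|\le Kn$ there. By Lemma 5.1, it remains to prove that (6) holds with probability at least $3/4$.

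*Step 2: truncation.* The family $\mathcal B$ is closed under taking nonempty subsets. Hence $\hat\Lambda=\sum_{B\in\mathcal B}w_B\hat f_B$, with integers $|w_B|\le H$. Let $\Lambda_\ell=\sum_{B\in\mathcal B}w_Bf_B=\sum_{B\in\mathcal B}\psi_B$. By (3),

$$|\Lambda-\Lambda_\ell|\le\sum_{B\notin\mathcal B}|\psi_B|\le ne^{-\lambda\ell}\le n^{-2}.\tag{15}$$

*Step 3: linearization.* For $|B|\le\ell$, define the centered variable $Z_B=e^{\theta N_B}/G_B-1$. By (3) and (12),

$$|e^{\theta N_B}/G_B|\le(e^2/\eta)^\ell,\qquad|1/G_B|\le(e/\eta)^\ell.$$

For $|\theta|\le1$ we also have $|e^{\theta N_B}-G_B|\le\ell e^\ell|\theta|$. It follows that $|Z_B|\le H\min(1,|\theta|)$ on $\mathcal N$.

Let $\delta=((\ell+2)\log n/M)^{1/2}$. Let $\mathcal E$ be the event that, for all $|B|\le\ell$ and all $j$, the empirical frequency of $\{N_B=j\}$ is within $\delta$ of its probability. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E)\to1$.

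The sample mean of $Z_B$ is $u_B=\hat G_B/G_B-1$. On $\mathcal E$, for large $n$,

$$|u_B|\le H^2\delta\min(1,|\theta|)\le1/2\quad\text{on }\mathcal N.\tag{16}$$

Thus $\hat f_B=f_B+\log(1+u_B)$ is analytic on $\mathcal N$. Put $U=\sum_{B\in\mathcal B}w_Bu_B$. Since $|\log(1+u)-u|\le|u|^2$ for $|u|\le1/2$, and $|\mathcal B|\le nH$,

$$|\hat\Lambda-\Lambda_\ell-U|\le H^6\delta^2\,n|\theta|^2.\tag{17}$$

*Step 4: the linear term.* $U$ is the sample mean of $\sum_vZ^v$, where $Z^v$ is the sum of $w_BZ_B$ over the sets $B\in\mathcal B$ with smallest name $v$. Each $Z^v$ is centered and bounded by $H^3|\theta|$. It depends on the indicators of at most $H$ names, all within distance $\ell-1$ of $v$.

Multiply $Z^v$ by the indicator that the sets $R_i$ of all these names lie within distance $\ell-1+j$ of $v$. This changes $Z^v$ with probability at most $H\beta_{j+1}$, and yields a function of the seeds in that ball. So if $v$ and $v'$ are at distance at least $2\ell+2j$,

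$$\big|\mathbb EZ^v\overline{Z^{v'}}\big|\le3H^7|\theta|^2\beta_{j+1}.$$

At most $H$ names are at distance less than $2\ell$ from $v$. At most $H\Delta^{2j+2}$ are at distance $2\ell+2j$ or $2\ell+2j+1$. Since $\sum_j\Delta^{2j+2}\beta_{j+1}\le e^{\Delta^3L}$, we conclude that

$$\mathbb E|U(\theta)|^2\le KH^8n|\theta|^2/M\quad\text{for }\theta\in\mathcal N.$$

The function $U(\theta)/\theta$ is analytic on $\mathcal N$. By the mean value inequality, its squared supremum over $\mathcal R$ is at most $K$ times the area integral of its squared modulus over $\mathcal N$. By Markov's inequality, with probability at least $9/10$,

$$|U(z)|\le KH^4(n|z|^2/M)^{1/2}\quad\text{for all }z\in\mathcal R.\tag{18}$$

*Step 5: conclusion.* Insert $M\ge n^\gamma\epsilon^{-2}I$ in (17) and (18), and add (15). Using $\sqrt x\le1+x$, we find that with probability at least $3/4$,

$$|\hat\Lambda(z)-\Lambda(z)|\le K\epsilon\,n^{-\gamma/4}\big(1+n|z|^2/I\big)\quad\text{on }\mathcal R.$$

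This implies (6) for large $n$.

Listing $\mathcal B$ and computing the $w_B$ takes $O(nH^3)$ operations. Tabulating the $N_B$ takes $O(nH\ell M)$. Each of the $O(\sqrt n\log n)$ evaluations of $\hat\Lambda$ takes $O(nH\ell)$. This gives the stated running time. □

**Proof of Theorem 6.3.** We keep the notation of the previous proof. The event $\mathcal E$ and the bound (16) cover all sets of size at most $\ell$. Steps 3 to 5, applied to the singletons with $w_B=1$, bound the error of the first sum in (7) by $K\epsilon n^{-\gamma/4}(1+n|z|^2/I)$.

Now let $2\le|B|\le\ell$. On $\mathcal E$, the function $\hat\psi_B-\psi_B$ is analytic on $\mathcal N$ and bounded by $2H^3\delta$. It has a double zero at the origin, because the derivatives $f_{B'}'(0)$ and $\hat f_{B'}'(0)$ are additive in $B'$ and cancel in (2). By the Schwarz lemma,

$$|\hat\psi_B(z)-\psi_B(z)|\le2H^3\delta|z|^2/r^2\le T(z)$$

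for large $n$.

If the term of $B$ is retained in (7), its error is at most $T$, and $|\psi_B|>T$. If it is discarded, its error is $|\psi_B|$, which is at most $3T$. In both cases the error is at most $\min(3T,|\psi_B|)$. Use the first bound for the sets in the unknown family $\mathcal B$, and the second for all other sets. By (15), the sets with $|B|\ge2$ contribute a total error of at most $3nHT(z)+n^{-2}$.

For $M\ge n^\gamma\epsilon^{-2}I^2$, we have $3nHT(z)\le K\epsilon n^{-\gamma/4}\,n|z|^2/I$. Hence $\tilde\Lambda$ satisfies (6), and Lemma 5.1 applies. □

**Proof of Theorem 6.4.** We use the interpolation map of Barvinok (2016). Let

$$\vartheta(u)=-\tfrac r4\log(1-\kappa u),\qquad\kappa=1-e^{-(4\Theta+2r)/r}.$$

This map is injective on the unit disc. Its image contains $[0,\Theta]$ and lies within distance $r$ of that interval.

Write $\Lambda(\vartheta(u))=\sum_{j\ge1}a_ju^j$. On the image, $\operatorname{Re}\Lambda\le n(\Theta+r)$, so Carathéodory's inequality gives $|a_j|\le2n(\Theta+r)$. In particular, $|\Lambda|\le Kn$ on a fixed neighborhood of $[0,\Theta]$. For large $n$, the set $\mathcal R$ lies in the image of a fixed disc of radius less than 1. Truncating the series at some degree $J=O(\log n)$ therefore changes $\Lambda$ by at most $n^{-3}$ on $\mathcal R$.

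Apply Proposition 4.1(a) with $\lambda=1$. Choose $u_0\in(0,1)$ such that $|\vartheta(u)|<r_0$ for $|u|\le u_0$. Choose a constant $\nu$ with $Ju_0^{-J}n^{-\nu}\le n^{-3}$ for large $n$, and take $\ell=\lceil(\nu+2)\log n\rceil$. Then $H=A^\ell$ is polynomial in $n$. As in (15) and (16), on $\mathcal E$ and for $|\theta|<r_0$,

$$|\hat\Lambda-\Lambda|\le ne^{-\ell}+2nH^4\delta\le n^{-\nu},$$

provided that $M$ is a sufficiently large power of $n$.

The Taylor coefficients $\hat a_j$ of $\hat\Lambda\circ\vartheta$, for $j\le J$, can be computed by power series arithmetic in polynomial time. By Cauchy's estimate, $|\hat a_j-a_j|\le n^{-\nu}u_0^{-j}$. So $\sum_{j\le J}\hat a_j\,(\vartheta^{-1}(z))^j$ is within $2n^{-3}$ of $\Lambda(z)$ on $\mathcal R$. Apply Lemma 5.1 with $\epsilon=1/n$. □

**Proof of Theorem 7.1.** Let $\mathbb P_0$ be the model in which all intensities equal $\log2$. It belongs to the class on any network, and its tail probability is $\bar y$. Under $\mathbb P_0$, the variables $s_i=2N^i_1-1$ are independent fair signs. Put $x=k-n/2$. By Stirling's formula, $\log(2/\bar y)\le Kx^2/n$ for $x\ge2\sqrt n$.

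Consider an alternative model, or a mixture of alternatives, with tail probability at least $e^{4\epsilon}\bar y$. Since $e^{4\epsilon}>(1+\epsilon)/(1-\epsilon)$, an $\epsilon$-accurate estimator distinguishes it from $\mathbb P_0$. The laws of the $M$ trials are then at total variation distance at least $1/2$. Their chi-square divergence must therefore satisfy $\chi^2\ge1$.

*(i)* Let the names be independent with event probability $1/2+\delta$, where $\delta=2\epsilon/x$. Then $n\delta\le x/4$. Let $y(q)$ be the tail probability at event probability $q$. For $q\in[1/2,1/2+\delta]$,

$$\frac{d}{dq}\log y(q)=\frac{\mathbb E(C-nq\mid C\ge k)}{q(1-q)}\ge3x.$$

So the tail probability increases by a factor of at least $e^{6\epsilon}$. Since $1+\chi^2=(1+4\delta^2)^{nM}$, we need $M\ge cx^2/(n\epsilon^2)$.

*(ii)* Match the first $n/2$ names to the others uniformly at random. Let $\delta=4\epsilon n/x^2$, so that $\delta\to0$ and $\delta\le x^2/n^2$. For a matched pair $(i,j)$, let $X^i$ be a fair sign. Given $X^i$, give the two names constant intensities with event probabilities $1/2+X^i/4$ and $1/2+\delta X^i$. This satisfies Assumption 2.1 for large $n$. The density of one trial with respect to $\mathbb P_0$ is $\prod_{(i,j)}(1+\delta s_is_j)$.

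By exchangeability, $\mathbb E_0(s_is_j\mid C)=((2C-n)^2-n)/(n(n-1))$, which is at least $3x^2/n^2$ on $\xi$. Jensen's inequality and $\log(1+u)\ge u-u^2$ give, for every matching,

$$\log(y/\bar y)\ge\tfrac n2\big(3\delta x^2/n^2-\delta^2\big)\ge\delta x^2/n=4\epsilon.$$

Two independent matchings define a uniform random permutation of $n/2$ symbols. Let $c_j$ be its number of cycles of length $j$. The $\mathbb P_0$-expectation of the product of the two densities is $\prod_j(1+\delta^{2j})^{c_j}$. The joint factorial moments of the $c_j$ are at most those of independent Poisson variables with means $1/j$. Hence

$$1+\chi^2=\mathbb E\prod_j(1+\delta^{2j})^{Mc_j}\le\exp\Big(\sum_{j\ge1}\frac{(1+\delta^{2j})^M-1}{j}\Big).$$

The right side is less than 2 if $M\delta^2\le1/10$. So $M\ge cx^4/(n^2\epsilon^2)$.

*(iii)* We use the following theorem of Gallager (1963), in which $H_2$ is the binary entropy. Let $0<\kappa<1/2$ and $H_2(\kappa)<R<1$. There is a constant $d$ such that, for infinitely many $n$, some binary matrix has

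- $n$ columns and at most $Rn$ rows,
- at most $d$ ones in each row and each column, and
- no nonzero kernel vector, modulo 2, of weight less than $\kappa n$.

Take a small $\delta>0$, and put $\kappa=8e\delta^2$ and $R=\delta^{3/2}$. Then $R>H_2(\kappa)$ if $\delta$ is small enough. Assign the rows to distinct names, whose factors are fair signs. Let $U_i$ be the product of the signs of the rows that have a one in column $i$, and join $i$ to those names. The degrees are at most $2d$. Given the factors, give name $i$ the constant intensity with event probability $1/2+\delta U_i$. For small $\delta$ this satisfies Assumption 2.1 with the given $L$, and $\mathbb EC=n/2$.

The density of one trial with respect to $\mathbb P_0$ is $\sum_S(2\delta)^{|S|}\prod_{i\in S}s_i$, where $S$ runs over the supports of kernel vectors. The chi-square divergence of one trial is therefore at most

$$\sum_{j\ge\kappa n}\binom nj(4\delta^2)^j\le\sum_{j\ge\kappa n}(4e\delta^2/\kappa)^j\le2^{1-\kappa n}.$$

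On the other hand, all the signs equal 1 with probability at least $2^{-Rn}$. Hence

$$y/\bar y\ge2^{-Rn}\min_{j\ge\mu n}(1+2\delta)^j(1-2\delta)^{n-j}\ge\exp\Big(n\big[2\delta(2\mu-1)-4\delta^2-\delta^{3/2}\big]\Big).$$

For small $\delta$ this grows exponentially. So we need $(1+2^{1-\kappa n})^M\ge2$, which forces $M\ge c\,2^{\kappa n}$. □
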